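\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Exploration-Free Switch-Controller Association and Network Routing: Optimal Online Learning from Online Control Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Queueing networks with unknown costs are usually operated by adding an exploration bonus to Lyapunov control. In simulations of software-defined networks, Huang \textit{et al.} found that the bonus could be dropped, and suggested that queue control explores by itself. In this paper, we determine how well it does so. With the usual constant control parameter $V$, it does poorly: if the system can be stabilized without one of its connections, the best worst-case regret over $T$ time slots has order $T/\log T$. However, if the parameter is ramped up as $V(t/T)^\alpha$ with $1/2<\alpha<1$, plain sample means give regret $O(T/V)$ and backlog $O(V)$ for every $1\le V\le\sqrt T$. This is the classical guarantee for known costs, with no added term for learning. In particular, a deterministic greedy rule attains the minimax regret $\Theta(\sqrt T)$, without the logarithmic factors of existing bounds for optimistic control. The guarantee holds for all self-exciting networks, a class that includes switch-controller systems with bursty traffic and multi-hop networks with intermittent links. We also find the exact order of the regret for every ramp exponent in $[0,1)$, and obtain logarithmic regret with logarithmic backlog on nondegenerate instances.
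\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{} switch in a software-defined network (SDN) can process a request itself or upload it to one of several controllers. Each choice adds to some queue and has a cost that is seen only afterwards. Huang \textit{et al.} \cite{huang} address this problem with a scheme called LASAC, which follows a widely used design. Requests go to the option that minimizes its backlog plus $V$ times an optimistic estimate of its cost. Lyapunov control \cite{neely} keeps the queues stable, while an exploration bonus, scaled by a parameter $\beta$, takes care of learning.

One of their experiments calls this division of labor into question. With $\beta=0$, the scheme did about as well as with a moderate bonus. They attributed this to congestion: a favored controller fills up and pushes requests toward the others. Their regret bound is infinite for $\beta\le\sqrt2$, so it says nothing about this effect. We ask whether the effect is strong enough to replace exploration altogether.

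There are three obstacles. \textit{First}, congestion explores weakly. Backlogs typically fluctuate by $O(1)$, so they reach only options whose estimated disadvantage is $O(1/V)$. A single unlucky sample creates a disadvantage of order one. \textit{Second}, there is no fixed best option to protect. The appeal of an option depends on shared backlogs, which depend on the estimates of all other switches. \textit{Third}, a greedy rule may never recover from an error, and guarding against all errors by a union bound would lose the optimal rate.

We overcome these obstacles by changing only the time profile of $V$. Our contributions are as follows.
\begin{itemize}
\item[$\diamond$] \textbf{Modeling and Formulation:} We identify a property of a network, called \textit{self-excitation}, under which nearly tied options get tried. It does not involve the costs and does not require heavy load. We verify it for bursty SDN systems and for multi-commodity routing over intermittent links.
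\item[$\diamond$] \textbf{Algorithm Design:} We propose Greedy Ramped Association and Control (\textit{GRAC}), which is drift-plus-penalty control with sample means and an increasing parameter $V_t$. It uses no bonus, randomization or probing.
\item[$\diamond$] \textbf{Performance Analysis:} GRAC achieves regret $O(T/V)$ with backlog $O(V)$ for all $1\le V\le\sqrt T$, and hence the minimax rate $\sqrt T$. On nondegenerate instances, a capped ramp makes both quantities $O(\log T)$.
\item[$\diamond$] \textbf{Limits of Implicit Exploration:} We prove matching upper and lower bounds for every ramp $V(t/T)^\alpha$ with $0\le\alpha<1$. The case $\alpha=0$, which is LASAC with $\beta=0$, has order $T/\log T$. The optimal rate appears exactly when $\alpha>1/2$.
\end{itemize}
Section \ref{sec:related} reviews earlier work, and Section \ref{sec:model} sets up the problem. Section \ref{sec:alg} gives the algorithm and the theorems, and Section \ref{sec:conc} concludes. Complete proofs are in the appendices.

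\section{Related Work}\label{sec:related}
\textbf{Learning-aided Control under Bandit Settings:}
Lyapunov drift has been combined with confidence bounds for fairness constraints \cite{li}, SDN systems \cite{huang} and general linear constraints \cite{liu}. The last of these works also lets $V$ grow with time. The cumulative regret bounds stated in \cite{li,huang} are $O(T/V+\sqrt{T\log T})$. For multi-hop networks with fixed link capacities, Chadaga and Modiano \cite{chadaga} obtain $O(\sqrt T\log T)$. Logarithmic or polylogarithmic instance-dependent regret is known for single-hop routing \cite{fu,kempen}. All these schemes explore on purpose. We remove both the exploration and the logarithmic factors in the worst-case bounds. In return we need an assumption on the traffic that these works do not make.

\textbf{Free Exploration in Queueing Systems:}
Krishnasamy \textit{et al.} \cite{krish} show that the empirical $c\mu$ rule learns service rates without exploration on a single server, where every job class must be served anyway. With several servers, greedy rules can fail and exploration is added back \cite{krish,pandas,sed}. In our problem, stability need not force an optimal connection to be used at all.

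\textbf{Greedy and Annealed Bandit Algorithms:}
Greedy learning succeeds in linear contextual bandits with diverse or perturbed contexts \cite{bastani,kannan}. Slivkins \textit{et al.} \cite{slivkins} characterize its success for finite reward structures. Our costs have no shared structure, and the perturbations are backlogs created by the algorithm itself.

The closest analogue is Boltzmann exploration, with $V$ as the inverse temperature. Cesa-Bianchi \textit{et al.} \cite{cesa} show that fast cooling can lock out the best arm, and that a two-phase schedule tuned to the gap and the horizon avoids this. One of our lower bounds adapts their example. Our induction over time scales is modeled on those of successive elimination \cite{evendar} and FALCON \cite{falcon}, where the designer chooses the sampling probabilities. Here they must be derived from the queueing dynamics. We also use the attraction of backlogs to scaled Lagrange multipliers, due to Huang and Neely \cite{huangneely}.

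\section{Problem Formulation}\label{sec:model}
\subsection{Basic Model}
A \textit{network} has $d$ queues and $N$ arms, and runs in time slots $t=1,\dots,T$. Its states $\omega(t)$ are i.i.d.\ on a finite set, each with probability at least $\rho\in(0,1)$. In state $\omega$, an action $f$ is chosen from a finite set $\mathcal F(\omega)$. The action determines integer vectors $u(f)\ge0$, $b(f)$ and $g(f)\ge0$, with entries at most $\Delta$ in absolute value. The entry $u_a(f)$ is the number of requests carried by arm $a$, and we say that $f$ \textit{uses} $a$ if it is positive. We write $u(t),b(t),g(t)$ for the vectors of the action taken in slot $t$.

The $n$-th use of arm $a$ costs $X_{a,n}\in[0,1]$ per request and reveals that number. These variables are independent of each other and of the states. For each $a$ they share an unknown law with mean $c_a$.

Throughout, $\|\cdot\|$ is the Euclidean norm, and $\E_t$ is the expectation given the history before slot $t$. The positive constants $C$ and $\theta$ may change from line to line. Unless stated otherwise, they and the constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on the network and the ramp exponent $\alpha$. They do not depend on $T$, $V$ or the cost laws.

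\subsection{Queueing Dynamics}
The backlogs start at $Q(1)=0$ and evolve coordinatewise as
\begin{equation}
Q(t+1)=\max\{Q(t)+b(t),\,g(t)\}=Q(t)+b(t)+z(t).
\end{equation}
This defines the unused service $z_j(t)\in[0,2\Delta]$, which vanishes when $Q_j(t)\ge2\Delta$. Expanding the square, with $B\triangleq9d\Delta^2$, gives
\begin{equation}\label{drift}
\|Q(t+1)-q\|^2\le\|Q(t)-q\|^2+2(Q(t)-q)\cdot b(t)+2B\qquad\text{for all }q\ge0.
\end{equation}

\textbf{SDN Systems \cite{huang}:} Each switch and each controller $k$ has a queue with service capacity $\mu_k$. Switch $i$ receives $\lambda_i$ requests and has a set $A_i$ of options, consisting of itself and its accessible controllers. The state lists all these quantities. Each switch $i$ sends its whole batch to one $k\in A_i$ through arm $(i,k)$. Thus $b_k$ is the number of requests sent to $k$ minus $\mu_k$, and $g=0$.

Let $\bar\lambda_{i,A}\triangleq\E[\lambda_i\one\{A_i=A\}]$. We call the system \textit{bursty} if, whenever $\bar\lambda_{i,A}>0$ and $k\in A$, some state satisfies
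\begin{equation}\label{burst}
A_i=A,\qquad \lambda_i>\sum_{j\in A\setminus\{k\}}\mu_j,\qquad \sum_{i'\ne i:\,k\in A_{i'}}\lambda_{i'}\le\mu_k .
\end{equation}
For example, suppose that the state variables are independent and each switch is sometimes silent. Then (\ref{burst}) holds if each server sometimes pauses. It also holds if the largest batch of each switch exceeds the total capacity of its options. Such states may be arbitrarily rare.

\textbf{Multi-hop Networks \cite{neely}:} The arms are the links of a directed graph. Node $i$ has a queue $Q_{ik}$ for each destination $k\ne i$, and $Q_{kk}=0$. The state lists arrivals $\lambda_{ik}$ and link capacities $\mu_a$. Each link either idles or carries $\mu_a$ packets from one queue at its tail, padded with null packets if needed. Here $g$ is the total inflow, and $b$ is the inflow minus the scheduled outflow. We call the network \textit{intermittent} if each state variable that is not identically zero is, in some state, the only nonzero one. This holds when the variables are independent and each can vanish.

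\subsection{Optimization Objectives}
A \textit{stationary policy} $\pi$ draws its action from a distribution that depends only on the current state. Let $\bar u^\pi$ and $\bar b^\pi$ be its mean vectors. The policy is \textit{feasible} if $\bar b^\pi\le0$. As usual, we assume that for some $\epsilon>0$ there is a \textit{Slater policy}, that is, one with $\bar b^\pi_j\le-\epsilon$ for all $j$. Let $\OPT$ be the minimum of $c\cdot\bar u^\pi$ over feasible policies. For $q,w\ge0$, define
\[
h(q,w)\triangleq\E\min_{f\in\mathcal F(\omega)}\{w\cdot u(f)+q\cdot b(f)\}.
\]
Comparison with the Slater policy gives
\begin{equation}\label{slater}
h(q,w)\le N\Delta\|w\|_\infty-\epsilon\|q\|.
\end{equation}
By linear programming duality, $\OPT=\max_{q\ge0}h(q,c)$. Fix a maximizer $p$. By (\ref{slater}), $\|p\|\le N\Delta/\epsilon$. We define the cumulative regret as
\begin{equation}\label{regret}
R(T)\triangleq\E\Big[\sum_{t=1}^Tc\cdot u(t)+p\cdot Q(T+1)\Big]-T\cdot\OPT .
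\end{equation}
Unfinished requests are charged at their shadow prices, so nothing is gained by leaving them in the queues. Our upper bounds also hold without this charge. With any other fixed charge per request, as in \cite{chadaga}, they change by at most a constant times the expected backlog.

Let $\ell(q,\omega)\triangleq\min_f\{c\cdot u(f)+q\cdot b(f)\}$ and $r(t)\triangleq c\cdot u(t)+p\cdot b(t)-\ell(p,\omega(t))\ge0$. Since $Q(T+1)=\sum_t(b(t)+z(t))$,
\begin{equation}\label{loss}
R(T)=\E\,\mathcal L,\qquad\text{where }\mathcal L\triangleq\sum_{t=1}^T\big(r(t)+p\cdot z(t)\big)\ge0 .
\end{equation}

\subsection{Self-Exciting Networks}
The \textit{greedy rule} with backlogs $q$ and weights $w$ takes any action minimizing $w\cdot u(f)+q\cdot b(f)$. For a feasible policy $\pi$, let $S_\pi\triangleq\{a:\bar u^\pi_a>0\}$ and define its \textit{gap}
\[
G_\pi(q,w)\triangleq w\cdot\bar u^\pi-h(q,w)\ge0 .
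\]
A small gap means that the actions of $\pi$ are nearly tied with the greedy ones. We require that a short run of suitable states can then tip the balance toward any arm of $\pi$.

\begin{definition}\label{def}
A network is \textit{self-exciting} if there are an integer $\kappa$ and a finite set $\Pi$ of feasible policies, containing an optimal one for every $c$, with the following property. For each $\pi\in\Pi$, $a\in S_\pi$ and integer $D\ge1$, there is a sequence of $m=\kappa D$ states, called a \textit{script}. Run on the script from backlogs $q_1$ with weights $w_1,\dots,w_m$, the greedy rule uses $a$ whenever $G_\pi(q_1,w_1)\le D$ and $\max_l\|w_l-w_1\|_\infty\le1$.
\end{definition}

\begin{proposition}\label{prop:models}
Bursty SDN systems and intermittent multi-hop networks are self-exciting.
\end{proposition}
The proof is in Appendix \ref{app:models}.

\section{Algorithm Design and Performance Analysis}\label{sec:alg}
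\subsection{Algorithm Design}
A \textit{ramp} is a positive nondecreasing sequence $V_1,\dots,V_T$ such that $V_t/t$ is nonincreasing. We put $V_{T+1}=V_T$ and $v_t\triangleq\max\{1,V_t\}$. Let $n_a(t)$ be the number of uses of arm $a$ before slot $t$. Let $\hat c_a(t)$ be the mean of the corresponding samples, or zero if there are none. GRAC is given in Algorithm \ref{algo}.

\begin{algorithm}[h]
\caption{Greedy Ramped Association and Control (GRAC)}\label{algo}
\begin{algorithmic}[1]
\FOR{each time slot $t=1,\dots,T$}
\STATE Set $w(t)\leftarrow V_t\,\hat c(t)$.
\STATE Take an action $f\in\mathcal F(\omega(t))$ minimizing $w(t)\cdot u(f)+Q(t)\cdot b(f)$, with any fixed rule for ties.
\STATE Update the backlogs and the sample means of the arms used.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
In an SDN system, switch $i$ simply picks the $k\in A_i(t)$ that minimizes $Q_k(t)+V_t\hat c_{i,k}(t)$. It needs only its own samples and the backlogs of its options. For constant $V_t$, this is the LASAC rule with $\beta=0$. In a multi-hop network, GRAC is backpressure routing with empirical link costs.
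\end{remark}

\begin{remark}
Intuitively, congestion keeps trying all arms within about $1/V_t$ of being chosen. An arm that has stayed in this window has estimation error about $1/\sqrt t$. The ramp $V_t=\sqrt T(t/T)^\alpha$ makes the window wider than the error by the factor $(T/t)^{\alpha-1/2}$. For $\alpha>1/2$, this margin is largest early on, when losing an arm would cost the most.
\end{remark}

\subsection{Performance Analysis}
\textbf{Queue Stability:} The backlog bound is standard and does not rely on the estimates being accurate.
\begin{theorem}\label{thm:queue}
For every network and every ramp, GRAC satisfies $\Prob\{\|Q(t)\|\ge Cv_t+x\}\le Ce^{-\theta x}$ for all $t\le T+1$ and $x\ge0$.
\end{theorem}
\textit{Proof Sketch:} By (\ref{drift}) and (\ref{slater}), $\|Q(t)\|$ has negative drift above a level of order $v_t$. See Appendix \ref{app:queue}.

\textbf{Regret Bound:} The following is our main result.
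\begin{theorem}\label{thm:main}
Consider a self-exciting network. Let $1/2<\alpha<1$, $1\le V\le\sqrt T$ and $V_t=V(t/T)^\alpha$. Then, uniformly over all cost laws, GRAC satisfies
\[
R(T)\le C\,\frac TV,\qquad \max_{t\le T+1}\E\|Q(t)\|\le CV .
\]
In particular, the ramp $V_t=t^{3/4}/T^{1/4}$, which uses no knowledge of the network, gives $R(T)=O(\sqrt T)$.
\end{theorem}
\textit{Proof Sketch:} Suppose that the arms of an optimal policy are estimated to within $1/V_s$ during the slots $[s,2s)$. A drift argument centered at $V_tp$ shows that the gap of this policy is $O(1)$ in most of these slots, however poor the other estimates are. Self-excitation then gives each of its arms $\Omega(s)$ samples, which provide the accuracy needed at the next time scale. This step fails with probability $Ce^{-\theta s/V_s^2}$. A first failure at scale $s$ costs only about $T/\sqrt s$, because the earlier samples remain. The expected losses sum to $O(\sqrt T)$. See Appendix \ref{app:main}.

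\textbf{Exact Orders:} Call an arm \textit{optional} if some action uses it and some Slater policy never does. Let $R_\alpha(T)$ be the infimum over $V>0$ of the worst-case regret, over all cost laws, of GRAC with $V_t=V(t/T)^\alpha$.
\begin{theorem}\label{thm:exact}
In every bursty SDN system with an optional arm, as $T\to\infty$,
\[
R_\alpha(T)=\begin{cases}
\Theta(T/\log T),&\alpha=0,\\
\Theta\big(T^{1-\alpha}(\log T)^\alpha\big),&0<\alpha\le1/2,\\
\Theta(\sqrt T),&1/2<\alpha<1.
\end{cases}
\]
Every algorithm has worst-case regret $\Omega(\sqrt T)$ in such a system. Moreover, there are fixed cost laws under which every constant ramp with $V\ge C\log T$ has regret $\Omega(T)$. The upper bounds hold in every self-exciting network.
\end{theorem}
\textit{Proof Sketch:} GRAC cannot suppress an arm that is worse by $1/v_T$, so it loses $\Omega(T/v_T)$. On the other hand, an arm that looks bad is retried only $O(1+\sum_te^{-\theta V_t})$ times in expectation. Unless this quantity has order at least $\log T$, a run of bad samples locks out a good arm too often. See Appendix \ref{app:exact}.

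\textbf{Logarithmic Regret:} For $S=S_\pi$, define $h_S$ and $\ell_S$ like $h$ and $\ell$, but minimize only over actions that use no arm outside $S$. Call $c$ \textit{nondegenerate} if $h_{S_\pi}(\cdot,c)$ has a unique maximizer on $q\ge0$ for some optimal $\pi\in\Pi$. In an SDN system, every $c$ is nondegenerate unless the mean arrival and service rates lie in a finite union of hyperplanes (Appendix \ref{app:models}).
\begin{theorem}\label{thm:log}
For every self-exciting network there is a constant $K$ with the following property. Let $V_t=\min\{\sqrt{t/(K\log T)},\,V\}$. For every nondegenerate $c$ there is a constant $K'$ such that $R(T)=O(\log T)$, uniformly over $V\in[K'\log T,\infty]$. Here the implied constant may depend on $c$.
\end{theorem}
\textit{Proof Sketch:} After $O(\log T)$ slots, $Q(t)/V_t$ is close to $p$ except with probability about $e^{-\theta V_t}$. When it is close, and the arms used are well estimated, both terms in (\ref{loss}) vanish. See Appendix \ref{app:log}.

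With $V=K'\log T$, the expected backlog is also $O(\log T)$. With $V=\infty$, one ramp gives both $O(\sqrt{T\log T})$ in the worst case and $O(\log T)$ on each nondegenerate instance. These are the two familiar rates of upper confidence bound algorithms.

\textbf{Discussion:} Theorem \ref{thm:exact} shows that the behavior seen with $\beta=0$ in \cite{huang} does not extend to all costs when $V$ is constant. Theorem \ref{thm:main} shows that the proposed mechanism is nevertheless sufficient for optimal learning once $V$ is ramped. Our guarantee has three limitations. It assumes bursts, it uses the horizon, and its constant depends on the traffic and can be very large. For this greedy rule, none of the three can simply be removed.

\begin{proposition}\label{prop:limits}
The following hold for GRAC in SDN systems.
\begin{enumerate}
\item If some switch $i$ can upload requests but always has $\lambda_i\le\mu_i$, then every ramp has linear worst-case regret. With one switch and one always accessible controller, sublinear worst-case regret is possible if and only if the system is bursty.
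\item In a bursty system with an optional arm, a ramp that does not depend on $T$ has worst-case regret $\Omega(T/\log T)$ for infinitely many $T$.
\item There are bursty systems with $d$ queues in which any bound $R(T)\le C\sqrt T$, valid for all $T$ and all costs, requires $C$ to be exponential in $d$.
\end{enumerate}
\end{proposition}
The proof is in Appendix \ref{app:limits}. The last part shows that a bonus can still be valuable in large, lightly loaded systems over moderate horizons.

\section{Conclusion}\label{sec:conc}
We showed that Lyapunov control can do its own exploration. In a self-exciting network, ramping up the control parameter lets plain sample means recover the cost and backlog guarantee for known costs, down to the minimax regret $\sqrt T$. The shape of the ramp is essential: in a bursty SDN system with an optional arm, a constant parameter achieves only $T/\log T$. It remains open to characterize exactly the networks in which some ramp succeeds, and to find the best dependence on the traffic.

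\appendices

\section{Proof of Proposition \ref{prop:models}}\label{app:models}
A script remains valid when states are appended to it, so it is enough to find scripts of length $O(D)$.

\textbf{SDN Systems:} Write $\bar\mu_k=\E\mu_k$. Consider the polytope of vectors $y_{i,A,k}\ge0$, indexed by $k\in A$ with $\bar\lambda_{i,A}>0$, such that
\[
\sum_{k\in A}y_{i,A,k}=\bar\lambda_{i,A},\qquad \sum_{i,A}y_{i,A,k}\le\bar\mu_k .
\]
Every feasible policy induces such a vector with the same cost. Conversely, $y$ is realized by letting switch $i$ choose $k$ with probability $y_{i,A,k}/\bar\lambda_{i,A}$ when $A_i=A$. Let $\Pi$ consist of the policies of the vertices, and let $y_{\min}$ be the smallest positive coordinate of a vertex. For $\pi\in\Pi$,
\begin{equation}\label{sdngap}
G_\pi(q,w)=\sum_{i,A,k}y_{i,A,k}\Big(q_k+w_{i,k}-\min_{j\in A}(q_j+w_{i,j})\Big)+\sum_kq_k\Big(\bar\mu_k-\sum_{i,A}y_{i,A,k}\Big).
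\end{equation}
All terms are nonnegative. So if $(i,k)\in S_\pi$ and $G_\pi\le D$, the following claim applies to some $A$ with $H=D/y_{\min}$, and yields the script.

\textit{Claim.} Let $\bar\lambda_{i,A}>0$ and $k\in A$. Suppose that initially $q_k+w_{i,k}\le q_j+w_{i,j}+H$ for all $j\in A$, and that the weights stay within $1$ of their initial values. If a state satisfying (\ref{burst}) is repeated more than $d(H+2+\Delta)$ times, then arm $(i,k)$ is used.

To prove it, suppose that the arm is not used. By (\ref{burst}), queue $k$ never grows. Let $x_j$ be the change in queue $j$ since the start. Switch $i$ can then choose $j$ only when $x_j\le H+2$. Consider
\[
\Psi\triangleq\sum_{j\in A\setminus\{k\}}\min\{x_j,\,H+2+\Delta\}.
\]
In each slot, the term of the chosen $j$ changes by at least $\lambda_i-\mu_j$, because $\lambda_i\le\Delta$. Each other term changes by at least $-\mu_j$. By (\ref{burst}) and integrality, $\Psi$ grows by at least $1$ per slot. It starts at $0$ and never exceeds $d(H+2+\Delta)$, which is a contradiction.

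We also justify the remark before Theorem \ref{thm:log}. With slack variables, the constraints on $y$ have full row rank. For $(\bar\lambda,\bar\mu)$ outside finitely many hyperplanes, the columns of the positive variables of each vertex therefore form a basis. For an optimal $\pi$ and $S=S_\pi$, we have $h(q,c)\le h_S(q,c)\le\OPT$, so $\max_qh_S(q,c)=\OPT$. At a maximizer, every term of (\ref{sdngap}) vanishes, where $w=c$ and the minima are restricted to $S$. These complementary slackness equations on a basis determine the maximizer.

\textbf{Multi-hop Networks:} Consider the polytope of flows on simple paths that deliver exactly $\E\lambda_{ik}$ from each $i$ to each $k$ and load each link $a$ by at most $\bar\mu_a=\E\mu_a$. Let $y_{ak}$ be the flow on $a$ with destination $k$. Such a flow is realized, with $\bar b^\pi=0$, by letting link $a$ serve destination $k$ with probability $y_{ak}/\bar\mu_a$. By flow decomposition, the mean flow of any feasible policy dominates such a flow. Since $c\ge0$, the vertices give a valid set $\Pi$.

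For $a=(i,j)$, put $\phi_{ak}=q_{ik}-q_{jk}-w_a$ and $\phi_a=\max\{0,\max_{k\ne i}\phi_{ak}\}$. Then
\begin{equation}\label{hopgap}
G_\pi(q,w)=\sum_a\Big(\bar\mu_a\phi_a-\sum_ky_{ak}\phi_{ak}\Big)\ge\sum_{a,k}y_{ak}(\phi_a-\phi_{ak}).
\end{equation}
Given $a\in S_\pi$, take a path $P$ with positive flow through $a$, say from $i$ to $k$. A \textit{round} consists of copies of a state in which only $\lambda_{ik}$ is nonzero and, for each link of $P$, copies of a state in which only that link's capacity is nonzero. Choose the multiplicities so that all these variables have the same positive total. The script repeats this round.

Let $q_l$ and $f_l$ be the backlogs and the greedy action at step $l$. Let $f_l'$ be the action that serves destination $k$ on the available link, if there is one. The vectors $b(f_l')$ sum to zero over a round. By (\ref{hopgap}), $f_l'$ is within $CD$ of minimizing $w_1\cdot u+q_1\cdot b$, and hence also $w_l\cdot u+q_1\cdot b$. Since $f_l$ minimizes $w_l\cdot u+q_l\cdot b$,
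\[
(q_l-q_1)\cdot b(f_l)\le(q_l-q_1)\cdot b(f'_l)+CD .
\]
The backlogs move by $O(1)$ within a round, so the right side sums to at most $CD$ over a round. By (\ref{drift}), the backlogs $q$ after $n$ rounds satisfy $\|q-q_1\|^2\le CDn$. If $a$ is not used, the total backlog for $k$ at the nodes of $P$ before $a$ grows by at least $1$ per round. Hence $n^2/d\le CDn$, which fails for some $n=O(D)$. \hfill\IEEEQED

\section{Proof of Theorem \ref{thm:queue}}\label{app:queue}
We first record two tools. For $W\ge0$ and $q\ge0$, inequality (\ref{drift}) and the concavity of the square root give
\begin{equation}\label{root}
\sqrt{W^2+\|Q(t+1)-q\|^2}\le\Phi+\frac{(Q(t)-q)\cdot b(t)+B}{\Phi}\qquad\text{if }\Phi=\sqrt{W^2+\|Q(t)-q\|^2}>0 .
\end{equation}
The second tool is Hajek's drift bound \cite{hajek}. Let $Z(t)$, $t\ge t_1$, be adapted with increments bounded by $C_0$, and let $\tau$ be a stopping time. Suppose that $\E_t[Z(t+1)-Z(t)]\le-\gamma_0<0$ whenever $Z(t)\ge\zeta$ and $t<\tau$. Then, for all $\theta>0$ small enough in terms of $C_0$ and $\gamma_0$,
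\begin{equation}\label{hajek}
\E\big[e^{\theta(Z(t)-\zeta)}\one\{t\le\tau\}\big]\le\E e^{\theta(Z(t_1)-\zeta)}+\frac{2e^{\theta C_0}}{\theta\gamma_0}.
\end{equation}
Indeed, Taylor expansion shows that the left side $y_t$ obeys $y_{t+1}\le(1-\theta\gamma_0/2)y_t+e^{\theta C_0}$.

Now write $\bar u(t)=\E_tu(t)$ and $\bar b(t)=\E_tb(t)$. The greedy choice gives
\begin{equation}\label{greedy}
w(t)\cdot\bar u(t)+Q(t)\cdot\bar b(t)=h(Q(t),w(t)).
\end{equation}
Fix $t$. In each earlier slot all weights lie in $[0,v_t]$, so (\ref{slater}) gives $Q\cdot\bar b\le N\Delta v_t-\epsilon\|Q\|$. By (\ref{root}), the drift of $\|Q\|$ is at most $-\epsilon/2$ above $\zeta=2(N\Delta v_t+B)/\epsilon$. Apply (\ref{hajek}) with $t_1=1$ and $\tau=\infty$, and then Markov's inequality. \hfill\IEEEQED

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Until the last step, the ramp is arbitrary and $T\ge2$. Fix an optimal $\pi\in\Pi$, and write
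\[
S=S_\pi,\quad u^*=\bar u^\pi,\quad G(t)=G_\pi(Q(t),w(t)),\quad e(t)=\hat c(t)-c,\quad Y(t)=Q(t)-V_tp .
\]

\subsection{Estimation Errors}
Let $e_{a,n}$ be the error of the estimate of $c_a$ based on $X_{a,1},\dots,X_{a,n}$. Define
\[
M(y)\triangleq\max_a\sup_{n\ge y}|e_{a,n}|,\qquad \Gamma(s)\triangleq\sum_a\sum_{n=0}^{s-1}|e_{a,n}| .
\]
Sample means form a reverse martingale, so Doob's inequality and Hoeffding's lemma give, for $y>0$,
\begin{equation}\label{M}
\Prob\{M(y)>\delta\}\le2Ne^{-2y\delta^2},\qquad \E M(y)^2\le N/y .
\end{equation}
Each use of an arm increases its count, so $\sum_{t\le s}|e(t)\cdot u(t)|\le\Delta\Gamma(s)$. Also $\E\Gamma(s)\le2N\sqrt s$. Changing $X_{a,l}$ changes $\Gamma(s)$ by at most $1+\ln(s/l)$, and $\sum_{l\le s}(1+\ln(s/l))^2\le5s$. By McDiarmid's inequality,
\begin{equation}\label{Gamma}
\Prob\{\Gamma(s)\ge2N\sqrt s+x\}\le e^{-2x^2/(5Ns)} .
\end{equation}

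\subsection{Reduction to the Optimal Arms}
By (\ref{greedy}),
\begin{equation}\label{gap}
G(t)=V_t\,(c+e(t))\cdot(u^*-\bar u(t))-Q(t)\cdot\bar b(t).
\end{equation}
Since $G(t)\ge0$, inequality (\ref{drift}) with $q=0$ yields
\[
c\cdot\bar u(t)-\OPT\le e(t)\cdot(u^*-\bar u(t))+\frac{\|Q(t)\|^2-\E_t\|Q(t+1)\|^2+2B}{2V_t}.
\]
We sum this over the slots with $V_t>1$. Every other slot costs at most $N\Delta=N\Delta/v_t$. If $t_0$ is the first slot in the sum, then $t_0=1$ or $V_{t_0}\le2$, so $\E\|Q(t_0)\|^2\le C$ by Theorem \ref{thm:queue}. As $1/V_t$ is nonincreasing, the squared norms telescope to at most $C$ in expectation. Bounding the terminal charge by Theorem \ref{thm:queue}, we obtain
\begin{equation}\label{basic}
R(T)\le C\Big(\sqrt T+v_T+\sum_{t=1}^T\frac1{v_t}+\sum_{t=1}^T\E\max_{a\in S}|e_a(t)|\Big).
\end{equation}
The last sum is the term that optimism would remove. To bound it, we show that GRAC keeps sampling $S$.

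\subsection{Small Gaps Produce Samples}
\begin{lemma}\label{lem:count}
Let $I$ be an interval of $s$ slots, let $D\ge1$ be an integer with $m=\kappa D\le s/4$, and let $v\ge1$. Suppose that $V_t\le2v$ and $V_{t+1}-V_t\le1/(2m)$ on $I$. Outside an event of probability at most $Nm\exp(-s\rho^{2m}/(8m))$, the following holds. If $G(t)\le D$ in at least $3s/4$ slots of $I$, then each $a\in S$ is used at least $s\rho^m/(4m)-4mvN$ times in $I$.
\end{lemma}
\begin{IEEEproof}
Fix $a\in S$, and let $\rho_a\ge\rho^m$ be the probability of its script. Call $t$ a \textit{trial} if $G(t)\le D$ and the window $[t,t+m)$ lies in $I$. Call a trial a \textit{success} if the states in its window form the script. Along each residue class modulo $m$, the variables $\one\{\text{success}\}-\rho_a\one\{\text{trial}\}$ are martingale differences, each with conditional range at most one. A class contains at most $s/m$ windows. By the Azuma--Hoeffding inequality, its sum is below $-s\rho_a/(4m)$ with probability at most $\exp(-s\rho_a^2/(8m))$. Exclude these events for all classes and arms. The hypothesis gives at least $s/2$ trials, and hence at least $s\rho^m/4$ successes.

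Call a slot \textit{early} if some arm is used in it for the $n$-th time with $n<4mv$. There are at most $4mvN$ early slots, and they meet at most $4m^2vN$ windows. In any other slot, each weight changes by at most $1/(2m)+2v/(4mv)=1/m$. By Definition \ref{def}, every successful window without an early slot contains a use of $a$. Each use lies in at most $m$ windows.
\end{IEEEproof}

\subsection{Accurate Estimates Produce Small Gaps}
For $s\le T/2$ and a constant $\gamma>0$, define the events
\[
\mathcal A_s\triangleq\{V_s|e_a(t)|\le1\text{ for all }a\in S,\ s\le t<2s\},\qquad
\mathcal H_s\triangleq\{n_a(2s)\ge\gamma s\text{ for all }a\in S\}.
\]
\begin{lemma}\label{lem:epoch}
There is a $\gamma>0$, depending only on the network, such that $\Prob(\mathcal A_s\setminus\mathcal H_s)\le Ce^{-\theta s/v_s^2}$.
\end{lemma}
\begin{IEEEproof}
Put $v=v_s$ and $W=Dv$, where the integer $D\ge1$ is chosen below and depends only on the network. We may assume that $s/v^2$ exceeds any given constant, since otherwise the claim holds by enlarging $C$. In particular, assume $s\ge W^2$. On $[s,2s)$, the ramp satisfies $V_t\le2V_s\le2W$ and $V_{t+1}-V_t\le v/s$. Define
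\[
\Phi(t)\triangleq\sqrt{W^2+\|Y(t)\|^2},\qquad
\xi(t)\triangleq\frac{Y(t)\cdot b(t)+V_t\,e(t)\cdot u(t)}{\Phi(t)} .
\]
Then $|\xi(t)|\le(\sqrt d+2N)\Delta$. Duality gives $c\cdot\bar u(t)+p\cdot\bar b(t)\ge h(p,c)=c\cdot u^*$. Substituting this into (\ref{gap}),
\[
G(t)\le V_t\,e(t)\cdot u^*-\Phi(t)\,\E_t\xi(t).
\]
On $\mathcal A_s$, the first term is at most $2N\Delta$. Next apply (\ref{root}) with $q=V_tp$. Since $\Phi$ is $1$-Lipschitz in $Y$,
\[
-\xi(t)\le\Phi(t)-\Phi(t+1)+\frac BW+\|p\|(V_{t+1}-V_t)+2|e(t)\cdot u(t)| .
\]
Summing over $s\le t<2s$, we find that on $\mathcal A_s$,
\[
\sum_t\frac{G(t)}{\Phi(t)}\le\frac{(2N\Delta+B)s}{W}+\Phi(s)+\|p\|v+2\Delta\Gamma(2s)+\sum_t\big(\xi(t)-\E_t\xi(t)\big).
\]
By Theorem \ref{thm:queue}, (\ref{Gamma}) and the Azuma--Hoeffding inequality, the following hold outside an event of probability $Ce^{-\theta s/W^2}$:
\[
\|Q(s)\|\le Cv+\frac sW,\qquad\Gamma(2s)\le2N\sqrt{2s}+\frac sW,\qquad\sum_t\big(\xi(t)-\E_t\xi(t)\big)\le\frac sW .
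\]
Since $v\le W\le\sqrt s\le s/W$, they imply
\begin{equation}\label{sumgap}
\sum_tG(t)/\Phi(t)\le K_1s/W,
\end{equation}
where $K_1$ does not depend on $D$.

By (\ref{slater}), $\epsilon\|Q(t)\|\le G(t)+N\Delta V_t$. Hence $\Phi(t)\le K_2(W+G(t))$, where $K_2$ does not depend on $D$ either. As $W\ge D$, each slot with $G(t)>D$ contributes at least $D/(2K_2W)$ to (\ref{sumgap}). All terms are nonnegative, so there are at most $2K_1K_2s/D$ such slots. Choose $D=\lceil8K_1K_2\rceil$, which makes this at most $s/4$.

Now $m=\kappa D$ is a constant. For large $s/v^2$, Lemma \ref{lem:count} applies to $[s,2s)$, and $4mvN\le s\rho^m/(8m)$. The claim follows with $\gamma=\rho^m/(8m)$.
\end{IEEEproof}

\subsection{Induction over Time Scales}
Assume $V_1\le1$. Let $s_0$ be the largest power of two with $s_0\le T/2$ and $V_{s_0}\le1$. Below, $s$ ranges over the powers of two in $[s_0,T/2]$. Let $\sigma$ be the first $s$ for which $\mathcal H_s$ fails, or $\infty$ if there is none.

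The event $\mathcal A_{s_0}$ always holds. For $s>s_0$, the event $\mathcal A_s$ holds on $\mathcal H_{s/2}\cap\{M(\gamma s/2)\le1/V_s\}$. So Lemma \ref{lem:epoch} and (\ref{M}) give
\begin{equation}\label{sigma}
\Prob\{\sigma=s_0\}\le Ce^{-\theta s_0},\qquad\Prob\{\sigma=s\}\le Ce^{-\theta s/V_s^2}\quad(s>s_0).
\end{equation}
Let $2s_0\le t\le T$ and $a\in S$. If $\sigma>t/2$, then $n_a(t)\ge\gamma t/4$. If $s_0<\sigma\le t/2$, then $n_a(t)\ge\gamma\sigma/2$. Therefore
\[
\max_{a\in S}|e_a(t)|\le M(\gamma t/4)+\one\{\sigma=s_0\}+\sum_{s>s_0}M(\gamma s/2)\one\{\sigma=s\}.
\]
Take expectations using the Cauchy--Schwarz inequality, (\ref{M}) and (\ref{sigma}). The slots before $2s_0$ contribute at most $2s_0\le2\sum_t1/v_t$ to the last sum in (\ref{basic}). Thus
\begin{equation}\label{master}
R(T)\le C\Big(\sqrt T+v_T+\sum_{t=1}^T\frac1{v_t}+Te^{-\theta s_0}+\sum_{s>s_0}\frac T{\sqrt s}\,e^{-\theta s/V_s^2}\Big).
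\end{equation}

Finally, let $V_t=V(t/T)^\alpha$ as in the theorem. Then $\sum_t1/v_t\le T/((1-\alpha)V)$. Also $s_0\ge T^{1-1/(2\alpha)}/4$, so $Te^{-\theta s_0}=O(1)$. Since $s/V_s^2\ge(T/s)^{2\alpha-1}$, the last sum in (\ref{master}) is at most
\[
\sqrt T\sum_s(T/s)^{1/2}\exp\big(-\theta(T/s)^{2\alpha-1}\big)=O(\sqrt T),
\]
because $T/s$ runs through a geometric progression above $1$ and $2\alpha>1$. As $V\le\sqrt T\le T/V$, we conclude that $R(T)=O(T/V)$. The backlog bound follows from Theorem \ref{thm:queue}. \hfill\IEEEQED

\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}
Throughout, $T$ is large.

\subsection{Upper Bounds}
The case $\alpha>1/2$ is Theorem \ref{thm:main}. For $0<\alpha\le1/2$, take $V_t=(t/L)^\alpha$ with $L=K\log T$. Then $s_0\ge L/2$, and $s/V_s^2=L(s/L)^{1-2\alpha}\ge L$ for $s>s_0$. For large $K$, the last two terms of (\ref{master}) are $O(1)$. The others are $O(T^{1-\alpha}L^\alpha)$.

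For $\alpha=0$, take $V=\eta\log T$. Since $G(t)\le C(V+\|Q(t)\|)$, Theorem \ref{thm:queue} gives an integer $D\le CV$ with $\Prob\{G(t)>D\}\le Ce^{-\theta V}$ for all $t$. Choose $\eta$ so small that $\rho^{\kappa D}\ge T^{-1/4}$. Let $I$ consist of the first $\lfloor T/\log T\rfloor$ slots. By Markov's inequality, $G(t)\le D$ in three quarters of them, except with probability $O(T^{-\theta\eta})$. By Lemma \ref{lem:count}, each arm of $S$ then receives at least $\sqrt T$ samples in $I$, except with a probability of the same order. After $I$ we therefore have $\E\max_{a\in S}|e_a(t)|=O(T^{-1/4}+T^{-\theta\eta})$. Now (\ref{basic}) gives $R(T)=O(T/\log T)$.

\subsection{Lower Bounds}
Let $a=(i,k)$ be an optional arm. Let $U$ be the largest value of $\bar u_a^\pi$ over feasible policies. It is positive, because a Slater policy can be mixed with a policy that uses $a$. Put $U_T=\sum_tu_a(t)$ and $\lambda(t)=\sum_{i'}\lambda_{i'}(t)$. If all other arms cost exactly $1/2$, then
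\begin{equation}\label{half}
c\cdot u(t)=\tfrac12\lambda(t)+(c_a-\tfrac12)u_a(t),\qquad\OPT=\tfrac12\E\lambda(1)-(\tfrac12-c_a)^+U .
\end{equation}

\textit{(a) Every algorithm loses $\Omega(\sqrt T)$.} We use the standard two-point argument. In (\ref{half}), give $a$ Bernoulli costs with mean $1/2\pm\delta$. The two regrets are at least $\delta\E_+U_T$ and $\delta(TU-\E_-U_T)$. For $\delta=\theta/\sqrt T$ with $\theta$ small, Pinsker's inequality applied to $X_{a,1},\dots,X_{a,T}$ gives $|\E_+U_T-\E_-U_T|\le TU/2$. The two regrets thus sum to at least $\delta TU/2$.

\textit{(b) GRAC loses $\Omega(T/v_T)$.} Let $a$ cost exactly $1/v_T$ and all other arms cost zero, so that $\OPT=0$. All weights lie in $[0,1]$. The proof of Theorem \ref{thm:queue} then gives $\Prob\{\|Q(t)\|\le C\}\ge1/2$ for every $t$. Apply the Claim in Appendix \ref{app:models} with $H=C+1$. For a constant $m$, each window of $m$ slots contains a use of $a$ with probability at least $\rho^m/2$. Hence $R(T)\ge\theta T/v_T$.

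\textit{(c) Lockout.} In (\ref{half}), give $a$ Bernoulli costs with mean $1/4$. We show that, for a constant $\theta_0>0$,
\begin{equation}\label{lock}
R(T)\ge\theta Te^{-C\Lambda}\qquad\text{whenever }\Lambda\triangleq\sum_{t=1}^Te^{-\theta_0V_t}\le\log T .
\end{equation}
Consider a fictitious run, on the same states, in which every sample of $a$ equals $1$. At most $N$ slots contain the first use of some arm. In any other slot, the chosen action has $w(t)\cdot u(t)\ge V_t\lambda(t)/2$, while every action $f$ that avoids $a$ has $w(t)\cdot u(f)\le V_t\lambda(t)/2$. Hence $Q(t)\cdot b(t)\le Q(t)\cdot b(f)$.

Let $Z(t)$ be $\|Q(t)\|$ minus $4\sqrt d\Delta$ times the number of first-use slots before $t$. In every slot with $Q(t)\ne0$,
\[
Z(t+1)-Z(t)\le\big(Q(t)\cdot b(f)+B\big)/\|Q(t)\| .
\]
For first-use slots this follows from the subtracted term, and otherwise from (\ref{root}). Average $f$ over a Slater policy that avoids $a$, and apply (\ref{hajek}). This gives $\Prob\{\|Q(t)\|\ge x\}\le Ce^{-\theta x}$ in the fictitious run. After its first use, $a$ has weight $V_t$. It always has a competitor of weight at most $V_t/2$, so it is used again only when $\|Q(t)\|\ge V_t/2$. Its number of uses $J$ therefore satisfies $\E J\le C(1+\Lambda)$.

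Let $n=1+\lceil4\Delta\E J/U\rceil$, and let $\mathcal E$ be the event $X_{a,1}=\dots=X_{a,n}=1$. It has probability $4^{-n}$ and is independent of the states. On $\mathcal E\cap\{J\le n\}$, the real and fictitious runs agree. Since $n=O(\log T)$,
\[
\E[U_T\mid\mathcal E]\le\Delta\big(n+T\,\E J/n\big)\le TU/2 .
\]
By (\ref{half}), $\mathcal L\ge\sum_t\big(\lambda(t)/2-\ell(p,\omega(t))\big)-U_T/4$, and each summand has mean $U/4$. As $\mathcal L\ge0$ everywhere,
\begin{equation}\label{cond}
R(T)\ge\Prob(\mathcal E)\,\big(TU-\E[U_T\mid\mathcal E]\big)/4\ge4^{-n}TU/8 .
\end{equation}
This proves (\ref{lock}).

\textit{Combining the bounds.} Let $\alpha=0$. If $V\ge\theta_0^{-1}\log T$, then $\Lambda\le1$ and (\ref{lock}) gives linear regret. Otherwise (b) gives $\Omega(T/\log T)$.

For $0<\alpha\le1/2$, write $V_t=(t/L)^\alpha$ with $L>0$. Comparison with an integral gives $\Lambda\le CL$. If $L\le\eta\log T$ for a small enough constant $\eta$, then (\ref{lock}) gives $\Omega(T^{1-\alpha/2})$, which exceeds the claimed order. Otherwise (b) gives $\Omega(T^{1-\alpha}(\log T)^\alpha)$. For $\alpha>1/2$, use (a). \hfill\IEEEQED

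\section{Proof of Theorem \ref{thm:log}}\label{app:log}
Take $\pi$ as in the definition of nondegeneracy, and use the notation of Appendix \ref{app:main}. Put $L=K\log T$, and let $T$ be large. Then $L/2\le s_0\le L$ and $s/V_s^2\ge L$. By (\ref{sigma}), we can choose $K$, depending only on the network, so that $\Prob\{\sigma<\infty\}\le1/T$. We also take $K$ large enough for the upper bound of Appendix \ref{app:exact} with $\alpha=1/2$. From now on, constants may depend on $c$.

Since $h(q,c)\le h_S(q,c)\le\OPT$, the unique maximizer of $h_S(\cdot,c)$ is $p$. This function is concave and polyhedral, so for some $\gamma_1>0$,
\begin{equation}\label{sharp}
h_S(q,c)\le\OPT-\gamma_1\|q-p\|\qquad\text{for all }q\ge0 .
\end{equation}
Moreover, $\ell_S(p,\omega)=\ell(p,\omega)$ for all $\omega$, because $\ell_S\ge\ell$ and their means at $p$ agree. Hence $|\ell_S(q,\omega)-\ell(p,\omega)|\le\sqrt d\Delta\|q-p\|$.

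For $\delta>0$, put $\delta'=2N\Delta\delta$ and $\delta_1=4\delta'/\gamma_1$. The variable $r(t)$ takes finitely many values. Fix $\delta$ so small that $4\sqrt d\Delta\delta_1+\delta'$ is below every positive one, and $4\delta_1$ is below every positive coordinate of $p$.

By (\ref{M}), there is $t_1=O(\log T)$ with $t_1\ge2L$ and $\Prob\{M(\gamma t_1/4)>\delta\}\le1/T$. Let $\tau$ be the first $t\ge t_1$ with $\max_{a\in S}|e_a(t)|>\delta$. Then $\Prob\{\tau\le T\}\le2/T$.

Call a slot \textit{exceptional} if it uses an arm with $|e_a(t)|>\delta$, and let $J(t)$ count such slots before $t$. If $M(n)\le\delta$, then $J(T+1)\le Nn$. So $\Prob\{J(T+1)\ge x\}\le Ce^{-\theta x}$.

Write $q=Q(t)/V_t$. In a non-exceptional slot with $t_1\le t<\tau$, the greedy choice gives $c\cdot u(t)+q\cdot b(t)\le\ell_S(q,\omega(t))+\delta'$. Equivalently,
\begin{equation}\label{step}
r(t)+(q-p)\cdot b(t)\le\ell_S(q,\omega(t))-\ell(p,\omega(t))+\delta' .
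\end{equation}
Let $Z(t)=\|Y(t)\|-\delta_1V_t-4\sqrt d\Delta J(t)$. Suppose that $Z(t)\ge4B/\gamma_1$ and $t_1\le t<\tau$. Then $\|q-p\|\ge\delta_1$ and
\[
Z(t+1)-Z(t)\le\frac{\ell_S(q,\omega(t))-\ell(p,\omega(t))+\delta'}{\|q-p\|}+\frac{B}{\|Y(t)\|}+\|p\|(V_{t+1}-V_t).
\]
For non-exceptional slots, this follows from (\ref{root}) and (\ref{step}). For exceptional slots, it follows from the increase in $J$. As $V_{t+1}-V_t\le1/L$, inequality (\ref{sharp}) shows that the right side has conditional mean at most $-\gamma_1/4$. Also $V_{t_1}=O(1)$, so $Z(t_1)$ has a bounded exponential moment by Theorem \ref{thm:queue}. Now (\ref{hajek}) and the tail bound for $J$ give
\[
\Prob\{t<\tau,\ \|Y(t)\|>2\delta_1V_t\}\le Ce^{-\theta V_t}\qquad(t\ge t_1).
\]

Consider a non-exceptional slot with $t_1\le t<\tau$ and $\|q-p\|\le2\delta_1$. By (\ref{step}) and the choice of $\delta$, we have $r(t)=0$. Moreover, $Q_j(t)\ge V_tp_j/2$ for all $j$. Hence $p\cdot z(t)=0$ once $V_t$ exceeds a constant, which takes $O(\log T)$ slots. Each summand of (\ref{loss}) is bounded, so
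\[
R(T)\le C\Big(\log T+\E J(T+1)+T\,\Prob\{\tau\le T\}+\sum_{t=1}^Te^{-\theta V_t}\Big)\le C\big(\log T+Te^{-\theta V}\big).
\]
Taking $K'=1/\theta$ completes the proof. \hfill\IEEEQED

\section{Proof of Proposition \ref{prop:limits}}\label{app:limits}
1) The local queue of switch $i$ is always empty. Give its controller arms Bernoulli costs with mean $1/4$, and let all other arms cost $1/2$. With probability at least $4^{-N}$, the first sample of each controller arm of $i$ equals $1$, and then none of them is used twice. The first inequality in (\ref{cond}), applied to their combined usage, gives linear regret. With one switch and one always accessible controller, failure of (\ref{burst}) means that one of the two queues is always empty, and the same argument applies. The converse is Theorem \ref{thm:main}.

2) If $V_t\ge2\theta_0^{-1}\log t$ for all large $t$, then $\Lambda$ is bounded and (\ref{lock}) gives linear regret. Otherwise, bound (b) of Appendix \ref{app:exact} gives the claim.

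3) Take one switch with $d\ge2$ always accessible options. Let its arrivals be Bernoulli$(1/4)$ and all services be Bernoulli$(1/2)$, independently. When the total backlog is positive, its increment is at most the arrival minus the service of one nonempty queue. Under any routing, the total backlog is therefore at least $d-1$ with probability at most $Ce^{-\theta d}$ in each slot, where $C$ and $\theta$ are absolute constants.

Use the costs of bound (c). With probability $1/4$, the first sample of $a$ equals $1$. A second use then requires all other queues to be nonempty. For $T=\lfloor e^{\theta d}/(16C)\rfloor$, this happens with conditional probability at most $1/16$. Here $U=1/4$, so the first inequality in (\ref{cond}) gives $R(T)\ge(T/4-1-T/16)/16$. Thus $R(T)/\sqrt T$ is exponential in $d$. \hfill\IEEEQED

\end{document}
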